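# How Many Unlabeled Examples Does Equalized Odds Need? Sharp Rates for Realizable Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many high-stakes classifiers are trained on records in which only some of the positive cases are labeled. Wu and He (2022) proposed a post-processing method for fairness in this Positive and Unlabeled Learning (PUL) setting. They gave an asymptotic guarantee and observed that unlabeled examples improve fairness. We determine how far such guarantees can be improved for noise-free labels from a class of VC dimension $d\ge2$. We assume two groups, each with a constant mass of both labels, and labeling completely at random with a frequency bounded away from one. Learners must beat random guessing by a constant.

With $N$ examples, of which about $n\gg d$ are labeled, the minimax equal opportunity gap for the hardest class has order $\sqrt d/n$. The minimax equalized odds gap has order

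$$\frac{\sqrt d}{n}+\min\Big\{\frac dn\log\frac nd,\ \ \tau_c+\frac1{\sqrt n},\ \ \tau_\pi+\frac1{\sqrt N}\Big\},$$

where $\tau_c$ and $\tau_\pi$ are the accuracies to which the label frequency and the groups' class priors are known. These two kinds of side information are therefore not interchangeable. Given only the exact label frequency, no amount of additional unlabeled data improves the rate. Given the exact priors, order $n^2/d$ examples are necessary and sufficient to reach the fully supervised rate. The same rates hold for linear classifiers when $10\le d\le n^{1/2-\zeta}$, for any fixed $\zeta>0$.

## 1 Introduction

A hospital knows which patients were diagnosed with a disease, but not which of the others are healthy. A classifier trained on such records may still have to treat demographic groups alike. *Equal opportunity* asks for equal true positive rates, and *equalized odds* also asks for equal false positive rates [13]. The second requirement concerns negative examples, which a PUL learner never sees labeled.

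Wu and He [23] initiated the systematic study of this problem. Their method, FairPUL, estimates the label frequency and then post-processes a base model. Their main theorem states that its unfairness tends to zero, without a rate. In one experiment they fix the number of labeled positives, add unlabeled examples, and find that fairness improves. This leaves open how fast unfairness can decrease, and whether unlabeled examples can make up for the missing negatives.

We answer both questions for noise-free labels. This is the natural regime for FairPUL, because it is the only one in which its label frequency estimator converges to the correct value (Lemma 1). The Bayes classifier is then perfectly accurate and perfectly fair, so any unavoidable unfairness is caused by sampling.

Under the assumptions of Section 4.1, and in the worst case over classes of VC dimension $d$, our contributions are the following.

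- **Lower bounds for all informative learners.** We hide negative examples on a random hyperplane over a finite field. The learner can neither detect them nor avoid accepting them, so they shift the two groups' false positive rates by different amounts. A second construction gives the lower bound $\sqrt d/n$, even with full supervision. Both rates extend to linear classifiers with $10\le d\le n^{1/2-\zeta}$.
- **A matching algorithm.** One post-processing method attains both lower bounds up to constant factors, with misclassification risk $O((d/n)\log(n/d))$.
- **The value of unlabeled data.** Equal opportunity is as easy in PUL as in supervised learning. Equalized odds is harder, even when the label frequency and the feature distribution are known exactly. Exact group priors close the gap, but only together with order $n^2/d$ unlabeled examples.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the bounds, Section 5 draws their consequences, and Section 6 concludes. Complete proofs are in the appendices.

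## 2 Related Work

### 2.1 Positive and Unlabeled Learning

We use the single-training-set model of Elkan and Noto [9]. In this model the label frequency and the class prior determine each other at the population level, and they are commonly treated as equivalent inputs [2]. Their estimation has been studied under irreducibility and anchor conditions [3, 12, 18].

For realizable VC classes, Liu et al. [16] showed that a fairness-unaware rule has risk $O((d/n)\log(n/d))$. Mansouri and Ben-David [17] proved sample complexity lower bounds that match up to logarithms. For accuracy, it suffices to have about as many unlabeled examples as labeled ones. We show that for equalized odds the useful number can be quadratically larger.

### 2.2 Fairness in Classification

Hardt et al. [13] introduced the randomized post-processing that we use. With full supervision, Woodworth et al. [22] obtained a dimension-free equalized odds gap of order $n^{-1/2}$ by post-processing on held-out data. Later work established consistency [7], distribution-free guarantees [15], and minimax excess risk under fairness constraints [14, 24].

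For corrupted labels, Fogliato et al. [10] and Wang et al. [21] relate observed fairness metrics to the true ones. In particular, it is known that under random one-sided noise the true positive rate is unaffected, while the false positive rate needs a correction [10]. We know of no published finite-sample lower bound on unfairness in PUL.

Two of our tools come from elsewhere. The lower bounds use the second moment method for mixtures [11], and their use of pairwise independence is in the spirit of statistical query lower bounds [4]. Our base classifier adapts the analysis of Majority-of-Three by Aden-Ali et al. [1], which builds on Simon [19].

## 3 Problem Definition

An individual has features $X$, a sensitive attribute $S\in\{0,1\}$, a true label $Y\in\{0,1\}$, and an indicator $L$ of being labeled. The learner observes $N$ independent copies of $(X,S,L)$. The class prior of group $s$ is $\pi_s=\mathbb P(Y=1\mid S=s)$.

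A classifier $g(x,s)\in[0,1]$ gives the probability of predicting $1$. Its risk is $\mathcal R(g)=\mathbb E|g(X,S)-Y|$, and its group-wise rates are

$$\mathrm{TPR}_s(g)=\mathbb E[g\mid Y=1,S=s],\qquad \mathrm{FPR}_s(g)=\mathbb E[g\mid Y=0,S=s].$$

**Definition 1 (Unfairness [23]).**

$$\Delta_{\rm EOP}=|\mathrm{TPR}_1-\mathrm{TPR}_0|,\qquad \Delta_{\rm EO}=\tfrac12\big(|\mathrm{TPR}_1-\mathrm{TPR}_0|+|\mathrm{FPR}_1-\mathrm{FPR}_0|\big).$$

A fair coin has zero unfairness and risk $1/2$. To exclude it we impose a weak accuracy requirement.

**Definition 2 (Informative learner).** Fix $\gamma\in(0,1/4]$. A possibly randomized learner with output $\hat g$ is *informative* on a family of instances if $\mathbb E\,\mathcal R(\hat g)\le1/2-\gamma$ on each of them.

The output need not belong to any particular class. Logarithms are natural, and we assume the usual measurability conditions for VC classes.

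## 4 Minimax Unfairness in PUL

### 4.1 Labeling Mechanism and Side Information

**Assumption 1 (Selected Completely At Random).** $L=BY$, where $B\sim\mathrm{Bernoulli}(c)$ is independent of $(X,S,Y)$.

Let $p=\mathbb P(Y=1\mid X,S)$ and $f=\mathbb P(L=1\mid X,S)=cp$. FairPUL follows [9] and estimates $c$ by averaging an estimate of $f$ over labeled validation examples. We recall when this works.

**Lemma 1.** If $\mathbb P(L=1)>0$, then $\mathbb E[f\mid L=1]=c$ if and only if $p\in\{0,1\}$ almost surely.

*Proof.* The left side is $\mathbb E[f^2]/\mathbb E[f]=c\,\mathbb E[p^2]/\mathbb E[p]$. It equals $c$ exactly when $\mathbb E[p(1-p)]=0$. ∎

We therefore study noise-free labels.

**Assumption 2 (Realizability and balance).** $Y=h^*(X)$ for some $h^*$ in a known class $\mathcal H$ of VC dimension at most $d$. Moreover, $\mathbb P(Y=y,S=s)\ge1/10$ for all $y,s$.

The features may include $S$. The next assumption describes what else the learner knows.

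**Assumption 3 (Side information).** The learner is given $\bar c\in(0,0.9]$, numbers $\bar\pi_0,\bar\pi_1$, and tolerances $\tau_c\in[0,0.1]$ and $\tau_\pi\in[0,1]$ such that

$$|c/\bar c-1|\le\tau_c,\qquad|\pi_s-\bar\pi_s|\le\tau_\pi\quad(s=0,1).$$

A zero tolerance means exact knowledge. The value $\tau_\pi=1$ means that the priors are unknown. The value $\tau_c=0.1$ plays the role of an unknown label frequency. Define

$$n=\bar cN,\qquad \rho=\frac dn\log\frac nd,\qquad \mu=\min\Big\{\rho,\ \tau_c+\frac1{\sqrt n},\ \tau_\pi+\frac1{\sqrt N}\Big\}.$$

The expected number of labeled examples is within a constant factor of $n$. Increasing $N$ with $n$ fixed corresponds to the unlabeled-data experiment of [23].

For fixed $(N,\bar c,\tau_c,\tau_\pi)$, an *instance* is a distribution together with values $\bar\pi_0,\bar\pi_1$ satisfying Assumptions 1–3. The minimax unfairness is

$$\mathcal U_{\rm EO}(\mathcal H)=\inf_{\text{informative learners}}\ \sup_{\text{instances}}\ \mathbb E\,\Delta_{\rm EO}(\hat g),$$

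and $\mathcal U_{\rm EOP}(\mathcal H)$ is defined in the same way.

### 4.2 Lower Bounds

Our main result is the cost of missing negatives for equalized odds.

**Theorem 1 (Equalized odds).** Let $d\ge2$ and $n\ge3d$. There is a finite class $\mathcal H$ of VC dimension at most $d$ with

$$\mathcal U_{\rm EO}(\mathcal H)\ge\frac{\gamma^3}{810}\,\mu .$$

If $\tau_\pi=1$, this holds even for learners that know the distribution of $(X,S)$.

*Proof sketch.* The positives are spread over $\mathbb F_q^d$, where $1/q\asymp\mu$. In the alternative instances, a random affine hyperplane is negative instead. Distinct hyperplanes through a common point are independent events. As a result the hyperplane is undetectable even when one of its points is revealed, so the learner treats its points like ordinary positives. This raises $\mathrm{FPR}_s$ in proportion to the odds $\pi_s/(1-\pi_s)$, which differ between the groups. Small changes to $c$ or to the feature distribution keep the alternatives consistent with the side information. Appendix A gives the proof. ∎

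The second bound does not depend on missing negatives.

**Theorem 2 (Equal opportunity).** Let $d\ge2$ and $n\ge3d$. There is a finite class $\mathcal H$ of VC dimension at most $d$ with

$$\mathcal U_{\rm EOP}(\mathcal H)\ge\frac{\gamma^3}{11}\cdot\frac{\sqrt d}{n}.$$

This holds even if $c$, both priors and the distribution of $(X,S)$ are known. It also holds for $c=\bar c=1$, that is, with $n$ fully labeled examples.

*Proof sketch.* In each of about $d$ blocks, a positive and a negative point of mass about $1/n$ may exchange labels. Given the data, the unseen exchanges are independent. Their total effect on the gap fluctuates by about $\sqrt d/n$. See Appendix B. ∎

Neither phenomenon is confined to specially built classes.

**Theorem 3 (Linear classifiers).** Let $\zeta\in(0,1/2)$ and $10\le d\le n^{1/2-\zeta}$. Let $\mathcal H$ be the class of affine halfspaces in $\mathbb R^{d-1}$, which has VC dimension $d$. There is $\kappa>0$, depending only on $\gamma$ and $\zeta$, such that

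$$\mathcal U_{\rm EOP}(\mathcal H)\ge\kappa\frac{\sqrt d}n,\qquad \mathcal U_{\rm EO}(\mathcal H)\ge\kappa\Big(\frac{\sqrt d}n+\mu\Big).$$

The proof is in Appendix C.

### 4.3 A Matching Post-processing Algorithm

The false negative rate of a base classifier $b$ can be estimated directly from labeled examples. Its false positive rate is available through the identity

$$\mathrm{FPR}_s(b)=\frac{\mathbb E[b\mid S=s]-\pi_s\,\mathrm{TPR}_s(b)}{1-\pi_s}.\tag{1}$$

Algorithm 1 uses (1) only when the resulting error bound beats that of the trivial estimate zero. A fraction over an empty set is taken to be zero.

> **Algorithm 1**
>
> 1. Form three disjoint parts of the sample, each of size $M=\lfloor N/3\rfloor$.
> 2. For $j=1,2$, consider the $h\in\mathcal H$ that accept every labeled example of part $j$. Let $h_j$ be one that accepts the fewest examples of part $j$, with ties broken by a fixed rule. This is the rule of [16]. Set $b=\max(h_1,h_2)$.
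> 3. On part 3, let $\hat e_s$ be the fraction of labeled group-$s$ examples that $b$ rejects. Let $\hat a_s$ be the fraction of all group-$s$ examples that $b$ accepts.
> 4. If $\mu=\rho$, set $\hat r_s=0$. Otherwise set $\hat r_s=(\hat a_s-\hat\pi_s(1-\hat e_s))/(1-\hat\pi_s)$. Here $\hat\pi_s=\bar\pi_s$ if $\mu=\tau_\pi+N^{-1/2}$. If not, $\hat\pi_s$ is the labeled fraction of group $s$ in part 3, divided by $\bar c$. In both cases $\hat\pi_s$ is clipped to $[0.1,0.9]$.
> 5. Clip $\hat e_s$ and $\hat r_s$ to $[0,1/4]$. With $\hat e=\max_s\hat e_s$ and $\hat r=\max_s\hat r_s$, output
> $$\hat g(x,s)=\hat r+\lambda_s\,(b(x)-\hat r_s),\qquad\lambda_s=\frac{1-\hat e-\hat r}{1-\hat e_s-\hat r_s}.$$

Taking the union of two hypotheses in Step 2 removes a logarithm from the false negative rate.

**Lemma 2.** There are absolute constants $C_0,C$ such that, for $n\ge C_0d$:

1. $\mathcal R(b)\le C\rho$ with probability at least $1-C/n$;
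2. $\mathbb E\big[\mathbb P(b(X)=0,Y=1\mid b)\big]\le Cd/n$.

### 4.4 Optimality

**Theorem 4 (Upper bound).** There are absolute constants $C_0,C$ with the following property. For $n\ge C_0d$, every class of VC dimension at most $d$, and every instance, Algorithm 1 satisfies

$$\mathbb E\,\mathcal R(\hat g)\le C\rho,\qquad\mathbb E\,\Delta_{\rm EOP}(\hat g)\le C\frac{\sqrt d}n,\qquad\mathbb E\,\Delta_{\rm EO}(\hat g)\le C\Big(\frac{\sqrt d}n+\mu\Big).$$

Lemma 2 and Theorem 4 are proved in Appendices D and E. For large $C_0$ we have $C\rho\le1/4$, so the algorithm is informative. Since $\Delta_{\rm EO}\ge\Delta_{\rm EOP}/2$, Theorems 1–4 give the minimax rates.

**Corollary 1.** Under Assumptions 1–3, for $d\ge2$ and $n\ge C_0d$,

$$\sup_{\mathrm{VC}(\mathcal H)\le d}\mathcal U_{\rm EOP}(\mathcal H)\asymp\frac{\sqrt d}n,\qquad\sup_{\mathrm{VC}(\mathcal H)\le d}\mathcal U_{\rm EO}(\mathcal H)\asymp\frac{\sqrt d}n+\mu,$$

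with constants depending only on $\gamma$. The halfspaces of Theorem 3 have the same rates, with constants that also depend on $\zeta$.

**Remark.** With $n$ fully labeled examples, both rates are $\sqrt d/n$. The lower bound is Theorem 2, and the upper bound is at the end of Appendix E.

## 5 Consequences

Table 1 specializes these results. We use it to answer three questions.

| Available information | Equal opportunity | Equalized odds |
|---|---|---|
| $n$ fully labeled examples | $\sqrt d/n$ | $\sqrt d/n$ |
| PUL, $\tau_c=0.1$, priors unknown | $\sqrt d/n$ | $\rho$ |
| PUL, exact $c$, priors unknown | $\sqrt d/n$ | $\min\{\rho,\,n^{-1/2}\}$ |
| PUL, exact group priors | $\sqrt d/n$ | $\sqrt d/n+\min\{\rho,\,N^{-1/2}\}$ |

*Table 1: Order of the minimax unfairness for the hardest class of VC dimension $d$, where $\rho=(d/n)\log(n/d)$.*

**RQ1: Does a fairness intervention improve the rate?** Assumption 2 implies $\Delta_{\rm EO}\le5\mathcal R$. The fairness-unaware rule of [16], which needs no side information, therefore already has gap $O(\rho)$. In the second row of the table, no informative pre-, in- or post-processing method improves this order. The same is true with the exact label frequency when $d\log n\le\sqrt n$. For equal opportunity, Algorithm 1 improves on the bound $\rho$ by a factor of $\sqrt d\log(n/d)$.

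**RQ2: Is knowing the label frequency as good as knowing the priors?** It is not. The two are related by $\pi_s=\mathbb P(L=1\mid S=s)/c$, but the sample gives the numerator only to relative accuracy $n^{-1/2}$. Theorem 1 shows that no other use of the data avoids this loss. In particular, replacing FairPUL's estimate of $c$ by the true value cannot recover the supervised rate when $d=o(n)$.

**RQ3: How much do unlabeled examples help?** With unknown priors, the rate does not depend on $N$ once $n$ is fixed. With exact priors there are three phases:

- For $N\lesssim\rho^{-2}$, the rate stays at $\rho$.
- For $\rho^{-2}\lesssim N\lesssim n^2/d$, it decreases as $N^{-1/2}$.
- For $N\gtrsim n^2/d$, it equals the supervised rate $\sqrt d/n$.

The ratio between the first and last rates is $\sqrt d\log(n/d)$, which tends to infinity with $n$. Hence order $n^2/d$ examples are necessary and sufficient for the supervised rate.

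## 6 Conclusion

We determined, up to constant factors, the minimax equal opportunity and equalized odds gaps of realizable PUL with two balanced groups. In the worst case, unlabeled examples can replace labeled negatives only when the group priors are accurately known, and order $n^2/d$ of them are then needed.

Our lower bounds carry over to any larger model that contains the realizable one, whereas our upper bound uses realizability and an optimization oracle for $\mathcal H$. We have not determined the transition as $c\to1$, or the rate for halfspaces of dimension near $\sqrt n$ and above.

## A Proof of Theorem 1

We use the second moment method in the following form. Let $P_A$ have density $\ell_A$ with respect to $P$. Let $Q=\mathbb E_A P_A^N$ for a random index $A$, and let $A'$ be an independent copy of $A$. Then

$$1+\chi^2(Q\,\|\,P^N)=\mathbb E_{A,A'}\big(\mathbb E_P[\ell_A\ell_{A'}]\big)^N,\qquad \mathrm{TV}(Q,P^N)\le\tfrac12\sqrt{\chi^2(Q\,\|\,P^N)}.\tag{2}$$

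**Step 1: The class.** Set $\varepsilon=\gamma^2/81$. By Bertrand's postulate there is a prime $q$ such that $w=1/q$ satisfies $\varepsilon\mu/2\le w\le\varepsilon\mu$. Since $\mu\le\rho<1$, we have $w\le\varepsilon\le1/100$.

The domain consists of $V=\mathbb F_q^d$ and one further point $z$. The class consists of $\mathbf 1_V$ and the functions $\mathbf 1_{V\setminus A}$, where $A$ ranges over the affine hyperplanes of $V$.

Let $T$ be a shattered set with $|T|\ge2$. Then $z\notin T$. For each $x\in T$, some hyperplane contains $T\setminus\{x\}$ but not $x$, so $T$ is affinely independent. Also, $T$ lies in a hyperplane, so $|T|\le d$. Hence the VC dimension is at most $d$.

**Step 2: The instances.** In all instances $S$ is uniform, $\bar\pi_0=1/3$ and $\bar\pi_1=2/3$. Define

$$\alpha=\begin{cases}0&\text{if }w\le\tau_\pi,\\ \frac w{1-w}&\text{otherwise,}\end{cases}\qquad\qquad\beta=\begin{cases}\frac w{1-w}&\text{if }2w\le\tau_c,\\0&\text{otherwise.}\end{cases}$$

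- *Null instance.* Given $S=s$, the point $X$ is uniform on $V$ with probability $\bar\pi_s$, and equals $z$ otherwise. The target is $\mathbf 1_V$, and $c=\bar c$.
- *Instance $A$.* The probability of $V$ is $(1+\alpha)\bar\pi_s$ instead. The target is $\mathbf 1_{V\setminus A}$, and $c=(1+\beta)\bar c$.

Write $P$ and $P_A$ for the corresponding laws of $(X,S,L)$. In instance $A$ the prior is $\pi_s=(1+\alpha)(1-w)\bar\pi_s$. It equals $\bar\pi_s$ if $\alpha\ne0$, and it is within $w\le\tau_\pi$ of $\bar\pi_s$ otherwise. Also $\beta\le\tau_c$, and every label-group cell has mass above $1/10$. So Assumptions 1–3 hold.

If $\alpha\neq0$, then $\tau_\pi<w$, so $w\le\varepsilon(w+N^{-1/2})$. If $\beta=0$, then $\tau_c<2w$, so $w\le\varepsilon(2w+n^{-1/2})$. Therefore

$$\alpha\ne0\ \Rightarrow\ Nw^2\le4\varepsilon^2,\qquad\qquad\beta=0\ \Rightarrow\ nw^2\le4\varepsilon^2.\tag{3}$$

**Step 3: A hyperplane through a known point is undetectable.** For $x\in V$, let $Q_x$ be the average of $P_A^N$ over the hyperplanes $A$ containing $x$. We claim that

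$$\mathrm{TV}(Q_x,P^N)\le\sqrt\varepsilon=\gamma/9.\tag{4}$$

The likelihood ratio of $(X,S)$ equals $1+\alpha$ on $V$. Its second moment is

$$1+\frac{\alpha^2}2\sum_s\frac{\bar\pi_s}{1-\bar\pi_s}=1+\frac54\alpha^2.$$

On $V$, the labeling probability under $P_A$ is $\bar c(1+\varphi_A)$, where $\varphi_A=(1+\beta)\mathbf 1_{V\setminus A}-1$. The point $z$ is never labeled. Summing over $L\in\{0,1\}$ and using $P(X\in V)=1/2$ gives

$$\mathbb E_P[\ell_A\ell_{A'}]=1+\frac54\alpha^2+\frac{(1+\alpha)^2\,\bar c}{2(1-\bar c)}\,\langle\varphi_A,\varphi_{A'}\rangle,\tag{5}$$

where the inner product is the average over $V$.

The mean of $\varphi_A$ is $\delta=(1+\beta)(1-w)-1$. It equals $-w$ if $\beta=0$, and $0$ otherwise. Two distinct hyperplanes through $x$ meet in a flat of codimension two, which is exactly a $w^2$ fraction of $V$. Their indicators are thus uncorrelated, and

$$\langle\varphi_A,\varphi_{A'}\rangle=\delta^2+(1+\beta)^2w(1-w)\mathbf 1\{A=A'\}\le\delta^2+2w\,\mathbf 1\{A=A'\}.$$

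The coefficient of the inner product in (5) is at most $6\bar c$. By (3), $\frac54N\alpha^2\le8\varepsilon^2$ and $6n\delta^2\le24\varepsilon^2$. Hence

$$\big(\mathbb E_P[\ell_A\ell_{A'}]\big)^N\le\exp\big(32\varepsilon^2+12nw\,\mathbf 1\{A=A'\}\big).$$

There are $(q^d-1)/(q-1)\ge q^{d-1}$ hyperplanes through $x$. So (2) gives

$$1+\chi^2(Q_x\|P^N)\le e^{32\varepsilon^2}\big(1+w^{d-1}e^{12nw}\big).$$

Since $w\le\varepsilon\rho\le\varepsilon\sqrt{d/n}$ and $d\ge2$, we have $w^{d-1}\le\varepsilon(d/n)^{d/4}$. Also $e^{12nw}\le(n/d)^{12\varepsilon d}\le(n/d)^{d/4}$. Thus $\chi^2\le e^{32\varepsilon^2}(1+\varepsilon)-1\le4\varepsilon$, which proves (4).

**Step 4: The hidden negatives create a gap.** Fix a classifier $g$. Let $u_s=g(z,s)$, and let $v_s$ be the average of $g(\cdot,s)$ over $V$. In the null instance these are $\mathrm{FPR}_s$ and $\mathrm{TPR}_s$.

In instance $A$, the share of group-$s$ negatives that lie on $A$ is

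$$\omega_s=\frac w{1-w}\cdot\frac{\pi_s}{1-\pi_s}.$$

We have $1.9w\le\omega_1\le2.1w$ and $0\le\omega_0\le0.51w$. In particular, $\omega_1-\omega_0\ge w$ and $\omega_0+\omega_1\le3w$.

Let $D$ and $D_A$ denote $\mathrm{FPR}_1-\mathrm{FPR}_0$ in the null instance and in instance $A$. Then

$$D_A-D=\operatorname*{avg}_{x\in A}W(g,x),\qquad W(g,x)=\omega_1\big(g(x,1)-u_1\big)-\omega_0\big(g(x,0)-u_0\big).$$

Set $F(g,x)=W(g,x)-\min\{|D|,3w\}$. Since $|W|\le3w$, the function $F$ takes values in $[-6w,3w]$, and

$$|D_A|\ge\operatorname*{avg}_{x\in A}F(g,x).$$

Now take an informative learner with worst-case expected gap $U=\sup\mathbb E\Delta_{\rm EO}(\hat g)$. Choosing a uniform $A$ and then a uniform $x\in A$ is the same as choosing a uniform $x$ and then a uniform $A\ni x$. By (4),

$$2U\ \ge\ \operatorname*{avg}_A\mathbb E_{P_A^N}|D_A|\ \ge\ \operatorname*{avg}_{x\in V}\mathbb E_{Q_x}F(\hat g,x)\ \ge\ \operatorname*{avg}_{x\in V}\mathbb E_{P^N}F(\hat g,x)-\gamma w.\tag{6}$$

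In the null instance,

$$1-2\mathcal R(g)=\frac{v_0+2v_1}3-\frac{2u_0+u_1}3.$$

So each difference $v_s-u_s$ is within $2\Delta_{\rm EO}(g)$ of $1-2\mathcal R(g)$. It follows that

$$\operatorname*{avg}_{x\in V}W(g,x)\ge(\omega_1-\omega_0)\big(1-2\mathcal R(g)\big)-6w\,\Delta_{\rm EO}(g).$$

Under $P^N$ we have $\mathbb E[1-2\mathcal R(\hat g)]\ge2\gamma$ and $\mathbb E|D|\le2U$. Substituting into (6) gives $2U\ge2\gamma w-6wU-2U-\gamma w$. Therefore

$$U\ge\frac{\gamma w}5\ge\frac{\gamma\varepsilon\mu}{10}=\frac{\gamma^3\mu}{810}.$$

If $\tau_\pi=1$, then $\alpha=0$, and all the instances share one distribution of $(X,S)$. ∎

## B Proof of Theorem 2

**The instances.** Let $k=2\lfloor d/2\rfloor$ and $m=\lceil2n/(\gamma k)\rceil$, so that $2n/\gamma\le km\le3n/\gamma$. The feature $X$ is uniform on $2km$ points $x^+_{ji},x^-_{ji}$, with $j\in[k]$ and $i\in[m]$. Half of the blocks $j$ belong to each group.

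For $\theta\in\{0,\dots,m\}^k$, the target $h_\theta$ labels $x_{ji}^+$ positive and $x_{ji}^-$ negative, except that these two labels are exchanged when $\theta_j=i$. No two points of one block are shattered. Indeed, the points of one pair always have opposite labels, and points of different pairs cannot both be flipped. So the VC dimension is at most $k\le d$.

In every instance $c=\bar c$ and $\pi_s=\bar\pi_s=1/2$, and the distribution of $(X,S)$ is the same.

**The posterior.** Draw the $\theta_j$ independently, with $\mathbb P(\theta_j=i)=\gamma/(2m)$ for each $i\in[m]$ and $\theta_j=0$ otherwise. Let $\mathcal D$ consist of the sample, the learner's random seed, and all the coins $B$ of Assumption 1.

The posterior of $\theta$ is the prior restricted to the values that agree with the labels of the examples having $B=1$. This restriction acts on each block separately, so the $\theta_j$ are independent given $\mathcal D$.

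Call the pair $(j,i)$ *unseen* if no example with $B=1$ falls on it. A pair is seen with probability at most $n/(km)\le\gamma/2$. If $\theta_j=0$ and $(j,i)$ is unseen, then the value $i$ agrees with the data, so its posterior probability is at least $\gamma/(2m)$.

**The gap.** We omit the argument $s$, which the block determines. Put $G_{ji}=\hat g(x_{ji}^+)-\hat g(x^-_{ji})$ and $G_{j0}=0$. The two error probabilities on the pair $(j,i)$ sum to at least $1-|G_{ji}|$. An informative learner therefore satisfies

$$\frac1{km}\sum_{j,i}\mathbb E|G_{ji}|\ge2\gamma.\tag{7}$$

Let $\sigma_j=1$ for blocks of group $1$ and $\sigma_j=-1$ otherwise. For some $\mathcal D$-measurable $K$,

$$\mathrm{TPR}_1-\mathrm{TPR}_0=K-\frac2{km}\sum_j\sigma_jG_{j\theta_j}.$$

Let $\theta'$ be a conditionally independent draw from the posterior, and put $\xi_j=\sigma_j(G_{j\theta_j}-G_{j\theta_j'})$. Given $\mathcal D$, the $\xi_j$ are independent and symmetric.

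Khintchine's inequality [20] states that $\mathbb E|\sum_j\epsilon_ja_j|\ge(\sum_ja_j^2/2)^{1/2}$ for independent uniform signs $\epsilon_j$. Applying the triangle inequality, then Khintchine and Cauchy–Schwarz, we get

$$\mathbb E\Delta_{\rm EOP}\ge\frac1{km}\,\mathbb E\Big|\sum_j\xi_j\Big|\ge\frac1{km\sqrt{2k}}\sum_j\mathbb E|\xi_j|.$$

Restrict to the events on which $\theta_j=0$, $\theta_j'=i$ and $(j,i)$ is unseen. Using $|G_{ji}|\le1$ and (7),

$$\sum_j\mathbb E|\xi_j|\ge\frac\gamma{2m}\sum_{j,i}\mathbb E\big[|G_{ji}|\,\mathbf 1\{\theta_j=0,\ (j,i)\text{ unseen}\}\big]\ge\frac{\gamma k}2\Big(2\gamma-\frac\gamma2-\frac\gamma2\Big)=\frac{\gamma^2k}2.$$

Since $k/2\ge d/3$, we conclude that

$$\mathbb E\Delta_{\rm EOP}\ge\frac{\gamma^2\sqrt{k/2}}{2km}\ge\frac{\gamma^3\sqrt d}{11\,n}.$$

The worst case over $\theta$ is at least this average. The argument is valid for every $\bar c\in(0,1]$. ∎

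## C Proof of Theorem 3

Place an ordered finite domain on the curve $t\mapsto(t,t^2,\dots,t^{d-1})$. On this curve, halfspaces are the sign patterns of polynomials of degree at most $d-1$. They realize every labeling with at most $d-1$ label changes.

**The term $\sqrt d/n$.** Apply Appendix B with $d'=\lfloor(d-2)/4\rfloor\ge\max\{2,d/7\}$ in place of $d$. Order all the points $x^+$ before all the points $x^-$. Every target then has at most $4d'+1\le d-1$ label changes. This proves the bound on $\mathcal U_{\rm EOP}$, and half of it bounds $\mathcal U_{\rm EO}$ from below.

**The term $\mu$.** We hide a sparse set, as in lower bounds for sparse signal detection [6, 11]. Let

$$\varepsilon=\zeta\gamma^2/9,\qquad k=\lfloor(d-2)/2\rfloor\ge d/3,\qquad m=\lceil1/(\varepsilon\mu)\rceil,\qquad w=1/m.$$

Then $\varepsilon\mu/2\le w\le\varepsilon\mu\le1/100$. Define $\alpha$ as in Appendix A, so that the first implication of (3) holds.

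The domain consists, in order, of a positive point $z^+$, the set $V=[k]\times[m]$, and a negative point $z$. In all instances $S$ is uniform, $c=\bar c$, $\bar\pi_s=1/2$, and group $0$ is uniform on $\{z^+,z\}$.

- *Null instance.* Group $1$ is uniform on $V$ with probability $1/2$, and equals $z$ otherwise. All of $V$ is positive.
- *Instance $A$.* Here $A\subset V$ contains one point from each of the $k$ rows. The probability of $V$ in group $1$ is $(1+\alpha)/2$, and the points of $A$ are negative.

Each target has at most $2k+1\le d-1$ label changes. Assumptions 1–3 hold as in Appendix A.

Let $Q$ be the average of $P_A^N$ over all $A$. The computation behind (5) now gives

$$\mathbb E_P[\ell_A\ell_{A'}]=1+\frac{\alpha^2}2+\frac{(1+\alpha)^2\bar c}{4(1-\bar c)}\cdot\frac{|A\cap A'|}{km}\le1+\frac{\alpha^2}2+\frac{3\bar cw}k|A\cap A'|.$$

Since $|A\cap A'|\sim\mathrm{Bin}(k,w)$, equations (2) and (3) give

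$$1+\chi^2(Q\|P^N)\le\exp\big(4\varepsilon^2+kw\,e^{3nw/k}\big).$$

We have $3nw/k\le9\varepsilon\log n\le\zeta\log n$ and $kw\le\varepsilon n^{-2\zeta}\log n$. Hence

$$kw\,e^{3nw/k}\le\varepsilon n^{-\zeta}\log n\le\varepsilon/\zeta=\gamma^2/9.$$

It follows that $\chi^2\le e^{2\gamma^2/9}-1\le\gamma^2$, and so $\mathrm{TV}(Q,P^N)\le\gamma$.

For a classifier $g$, let $u=g(z,1)$. Let $v$ and $v_A$ be the averages of $g(\cdot,1)$ over $V$ and over $A$. Passing from the null instance to instance $A$ leaves both rates of group $0$ unchanged. It changes $\mathrm{TPR}_1$ by $\frac w{1-w}(v-v_A)$. It changes $\mathrm{FPR}_1$ by $\omega(v_A-u)$, where $\omega=\frac w{1-w}\frac{\pi_1}{1-\pi_1}\ge w/2$.

Write $\Delta$ and $\Delta_A$ for $\Delta_{\rm EO}(g)$ in the two instances. The triangle inequality gives

$$2\Delta+2\Delta_A\ge\frac w2\big(|v-v_A|+|v_A-u|\big)\ge\frac w2|v-u|.$$

Thus $\Delta_A\ge F(g):=(w|v-u|/4-\Delta)_+$. The function $F$ takes values in $[0,w/4]$ and does not depend on $A$. In the null instance, $v-u\ge1-2\mathcal R(g)-\Delta$. An informative learner with worst-case expected gap $U$ therefore satisfies

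$$U\ge\mathbb E_QF(\hat g)\ge\mathbb E_{P^N}F(\hat g)-\frac{\gamma w}4\ge\frac w4(2\gamma-U)-U-\frac{\gamma w}4.$$

Hence $U\ge\gamma w/12\ge\gamma\varepsilon\mu/24$. The larger of the two lower bounds on $\mathcal U_{\rm EO}$ is at least half their sum. ∎

## D Proof of Lemma 2

From here on, $C$ denotes an absolute constant that may change between occurrences.

We use the relative deviation inequalities of Vapnik and Chervonenkis [8] (see [5, Section 5.1]). Consider a family of sets of VC dimension at most $d$, and the empirical measure $P_K$ of $K\ge1$ independent draws from $P$. With probability at least $1-\delta$, every set $E$ in the family satisfies

$$P(E)\le2P_K(E)+\xi,\qquad P_K(E)\le2P(E)+\xi,\qquad\xi=C\,\frac{d\log(e+K/d)+\log(1/\delta)}K.\tag{8}$$

Integrating over $\delta$ gives, for all $K\ge0$,

$$\mathbb E\sup\{P(E):E\text{ contains no draw}\}\le C\,\frac{d\log(e+K/d)}{K+1}.\tag{9}$$

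For large $C_0$ we have $M\ge N/4\ge n/4$, $\ n/5\le cM\le n$, and $\log n\le n\rho$. Let $\mathrm{FN}(h)=\mathbb P(h(X)=0,Y=1)$ and $\mathrm{FP}(h)=\mathbb P(h(X)=1,Y=0)$.

**Part 1.** The number of labeled examples in part $j$ is binomial with mean at least $n/25$. By Chebyshev's inequality, it is at least $n/50$ with probability $1-C/n$. Given their number, these examples are independent draws from the positive class, and $h_j$ rejects none of them. By (8) with $\delta=1/n$, we get $\mathrm{FN}(h_j)\le C\rho$.

The target $h^*$ is feasible in Step 2. So on part $j$, the hypothesis $h_j$ has at most as many false positives as false negatives. Apply (8) with $K=M$ and $\delta=1/n$ to the families $\{h=1,h^*=0\}$ and $\{h=0,h^*=1\}$. This gives

$$\mathrm{FP}(h_j)\le4\,\mathrm{FN}(h_j)+3\xi\le C\rho.$$

Finally, $\mathcal R(b)\le\mathcal R(h_1)+\mathcal R(h_2)$, and the total failure probability is at most $C/n$.

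**Part 2.** We follow the argument of [1], and repeat it because $h_j$ also depends on unlabeled examples. Let $\nu(E)=\mathbb P(X\in E,Y=1)$, and let $\psi(x)$ be the probability over the sample that $h_1(x)=0$. The hypotheses $h_1,h_2$ are independent and identically distributed, so $\mathbb E\,\mathrm{FN}(b)=\int\psi^2\,d\nu$.

Fix a set $E$ with $\nu(E)>0$. The number $K$ of labeled examples of part 1 that lie in $E$ has law $\mathrm{Bin}(M,c\nu(E))$. Given $K$, they are independent draws from $\nu(\cdot\mid E)$. By (9),

$$\int_E\psi\,d\nu\le C\nu(E)\,\mathbb E\frac{d\log(e+K/d)}{K+1}\le C\,\frac dn\log\Big(e+\frac{n\nu(E)}d\Big).$$

The second step uses Cauchy–Schwarz, the concavity of $t\mapsto\log^2(e+t)$, and the binomial bound $\mathbb E(K+1)^{-2}\le2/(\mathbb EK)^2$.

Apply this to $E_i=\{2^{-i}<\psi\le2^{1-i}\}$ for $i\ge1$. The number $y_i=n\nu(E_i)/d$ satisfies $y_i\le C2^i\log(e+y_i)$, so $y_i\le Ci2^i$. Therefore

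$$\int\psi^2d\nu\le\sum_{i\ge1}4^{1-i}\,Ci2^i\,\frac dn\le C\frac dn.\qquad∎$$

## E Proof of Theorem 4

Write $e_s=1-\mathrm{TPR}_s(b)$ and $r_s=\mathrm{FPR}_s(b)$. By Assumption 2, both are at most $10\mathcal R(b)$. Lemma 2 gives $\mathbb Ee_s\le Cd/n$.

**The effect of Step 5.** We have $0<\lambda_s\le1$. The classifier $\hat g(\cdot,s)$ takes the two values $\hat r-\lambda_s\hat r_s$ and $1-\hat e+\lambda_s\hat e_s$, both of which lie in $[0,1]$. Direct substitution gives

$$\mathrm{TPR}_s(\hat g)=1-\hat e+\lambda_s(\hat e_s-e_s),\qquad\mathrm{FPR}_s(\hat g)=\hat r+\lambda_s(r_s-\hat r_s).$$

Put $\mathcal E_1=\sum_s|\hat e_s-e_s|$ and $\mathcal E_0=\sum_s|\hat r_s-r_s|$. Then

$$\Delta_{\rm EOP}(\hat g)\le\mathcal E_1,\qquad\Delta_{\rm EO}(\hat g)\le\mathcal E_1+\mathcal E_0,\qquad\mathcal R(\hat g)\le\sum_s(e_s+r_s)+2(\mathcal E_1+\mathcal E_0).\tag{10}$$

Let $\mathcal G$ be the event in part 1 of Lemma 2. Its complement contributes at most $C/n$ to each expectation, which is within all the claimed bounds. For large $C_0$, on $\mathcal G$ we have $e_s,r_s\le C\rho\le1/4$. Also $\pi_s\in[0.1,0.9]$. So on $\mathcal G$, clipping only reduces the estimation errors.

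**The estimation errors.** Part 3 of the sample is independent of $b$. Suppose a probability $a$ is estimated by the empirical fraction in $K\sim\mathrm{Bin}(M,\eta)$ trials, and by zero if $K=0$. The mean squared error is then at most

$$2a\,\mathbb E\frac1{K+1}\le\frac{2a}{M\eta}.\tag{11}$$

For $\hat e_s$ we have $\eta\ge c/10$. By (11) and Jensen's inequality,

$$\mathbb E[\mathcal E_1\mathbf 1_{\mathcal G}]\le C\sum_s\sqrt{\frac{\mathbb Ee_s}n}\le C\frac{\sqrt d}n.$$

If $\mu=\rho$, then $\mathcal E_0=r_0+r_1\le C\mu$ on $\mathcal G$.

Otherwise we use (1), whose right side is Lipschitz in its three inputs when $\pi_s\le0.9$. By (11) with $\eta\ge1/5$, the estimate $\hat a_s$ has expected error at most $CN^{-1/2}$. This is at most $C\mu$, because $N\ge n$. For $\hat\pi_s$ there are two cases.

- If $\mu=\tau_\pi+N^{-1/2}$, then $|\hat\pi_s-\pi_s|\le\tau_\pi\le\mu$.
- If not, then $\mu=\tau_c+n^{-1/2}$. By (11), the labeled fraction estimates $c\pi_s$ with expected error at most $C\sqrt{c/N}$. Dividing by $\bar c$ gives $\mathbb E|\hat\pi_s-\pi_s|\le\tau_c+Cn^{-1/2}\le C\mu$.

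In every case, $\mathbb E[\mathcal E_0\mathbf 1_{\mathcal G}]\le C(\mu+\sqrt d/n)$. Substituting into (10), and using $\mu\le\rho$ and $\sqrt d/n\le\rho$, proves the theorem. ∎

**The supervised case.** Given $n$ fully labeled examples, let $b$ be the majority vote of three consistent hypotheses, trained by the same rule on disjoint quarters of the sample. The main in-expectation theorem of [1] gives $\mathbb E\mathcal R(b)\le Cd/n$. By (8), $\mathcal R(b)\le C\rho$ with probability at least $1-C/n$.

Estimate both $e_s$ and $r_s$ by empirical fractions on the last quarter, and apply Step 5. By (11) and Jensen's inequality, $\mathcal E_1$ and $\mathcal E_0$ both have expectation $O(\sqrt d/n)$. Then (10) gives $\mathbb E\Delta_{\rm EO}\le C\sqrt d/n$ and $\mathbb E\mathcal R\le Cd/n$. ∎
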